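\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.3in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\iA}{\bm{A}}
\newcommand{\ib}{\bm{b}}
\newcommand{\ix}{\bm{x}}
\newcommand{\iS}{\bm{\Sigma}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\comp}[1]{\langle #1\rangle}
\newcommand{\mmid}{;\,}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Mag}{mag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\mc}{\mathrm{mc}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem{example}{Example}

\begin{document}

\title{The Exact Hull of Symmetric and Other Paired\\
Interval Linear Systems with Diagonal Midpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the Hansen--Bliek--Rohn theorem to dependent data. We consider regular interval linear systems with a diagonal midpoint matrix and an independent right-hand side, in which the entries $a_{jl}$ and $a_{lj}$ may share parameters. We describe the interval hull of the solution set exactly. For symmetric or skew-symmetric perturbations of any nonsingular diagonal matrix, we compute it to any accuracy in polynomial time. For general pairs, the time depends polynomially also on the logarithm of the largest norm of an inverse. For symmetric systems with a positive diagonal midpoint, the exact hull takes $\mathcal{O}(n^4)$ arithmetic operations and at most $n$ square roots. On the other hand, every other pattern of sharing parameters among matrix entries makes the problem NP-hard, and the symmetric problem is NP-hard for interval M-matrices.
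\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

We study linear equations whose coefficients range over intervals but are not independent; the matrix may be known to be symmetric, for instance. We look for the smallest box containing all solutions. This is NP-hard already for independent coefficients \cite{RohKre1995}, with two classical tractable classes: interval M-matrices \cite{BarNud1974,Neu1990}, and interval matrices with diagonal midpoint \cite{Bli1992,Han1992,NinKea1997,Roh1993}. Hlad\'{\i}k \cite{Hla2014} built his magnitude method on the second class, and named its extension to parametric systems as a task for future research.

Much less is known for dependent data. There are enclosure methods, which need not give the hull; see e.g.\ \cite{Hla2012,Jan1991,SkaHla2020}. The symmetric and skew-symmetric solution sets were described by nonlinear inequalities in \cite{AleKre1997,Hla2008}, but these descriptions have exponential size. The hull of the symmetric solution set can be approached by subdivision \cite{ShaMor2020}. The polynomial cases of parametric systems listed in the survey \cite{Hla2017} need a fixed number of parameters. To our knowledge, no counterpart of either classical result was known even for symmetric systems. We show that the second one has a counterpart, and that the first one has none unless $\mathrm{P}=\mathrm{NP}$.

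Let us fix the notation. Interval quantities are in boldface. An interval matrix $\iA=[\ul{A},\ol{A}]$ has midpoint $A^c$, radius $A^\Delta$ and magnitude $\Mag(\iA)=|A^c|+A^\Delta$. Its comparison matrix $\comp{A}$ has the diagonal entries $\min\{|a|\mmid a\in\bm{a}_{jj}\}$ and the off-diagonal entries $-\Mag(\bm{a}_{jl})$. We write $e$ for the all-ones vector, $e_j$ for the unit vectors and $\circ$ for the entrywise product. Whenever an index $i$ is fixed, $J$ is the set of the other indices; we suppose $n\geq2$. A Z-matrix is a matrix with nonpositive off-diagonal entries. A symmetric Z-matrix $C$ satisfies $x^TCx\geq|x|^TC|x|$, so it is positive definite as soon as $\xi^TC\xi>0$ for all nonzero $\xi\geq0$. In that case it is an M-matrix, and $C^{-1}\geq0$.

Consider the parametric system
\begin{align}\label{eqSys}
A(p)x=b,\qquad A(p):=I_n+\sum_{k=1}^Kp_kA^{(k)},\qquad p\in[-1,1]^K,\quad b\in\ib.
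\end{align}
Here $b$ varies independently of $p$. The solution set $\Sigma$ consists of all $x$ solving \eqref{eqSys} for some $p$ and $b$. The system is \emph{regular} if every $A(p)$ is nonsingular. Then $\iS_i:=\{x_i\mmid x\in\Sigma\}$ is a compact interval containing $b^c_i$, and $\iS$ is the interval hull of $\Sigma$. We put
\begin{align*}
m:=\Mag(\ib),\qquad \Delta:=\sum_{k=1}^K|A^{(k)}|,\qquad L:=1+\|\Delta\|_\infty .
\end{align*}

We call the system \emph{paired} if for each $k$ there are indices $j_k,l_k$, possibly equal, such that $A^{(k)}$ vanishes outside the positions $(j_k,l_k)$ and $(l_k,j_k)$. Several parameters may use the same positions. Thus each off-diagonal pair $(a_{jl},a_{lj})$ ranges over its own polygon, which may be any convex polygon or segment symmetric about the origin. Scaling the rows keeps a system paired, so \eqref{eqSys} covers every nonsingular diagonal midpoint. In particular, it covers standard interval systems, symmetric systems (definite or not), and skew-symmetric perturbations of such a midpoint.

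The result we extend is the Hansen--Bliek--Rohn theorem. We recall it in the form given by Ning and Kearfott \cite{NinKea1997}; see also \cite{Neu1999}.

\begin{theorem}[Hansen--Bliek--Rohn]\label{thmHBR}
Let $A^c$ be diagonal with positive diagonal, and let $\comp{A}$ be a nonsingular M-matrix. Put $u:=\comp{A}^{-1}m$, $d_i:=(\comp{A}^{-1})_{ii}$, $\alpha_i:=\ul{a}_{ii}-1/d_i$ and $\nu_i:=u_i/d_i-m_i$. If all entries of $A\in\iA$ and $b\in\ib$ vary independently, then the range of $(A^{-1}b)_i$ is
\begin{align}\label{eqHBR}
\frac{\ib_i+\nu_i[-1,1]}{\bm{a}_{ii}+\alpha_i[-1,1]} .
\end{align}
\end{theorem}

Section~\ref{sDescr} characterizes regularity and the hull of paired systems. Section~\ref{sConic} computes the hull of a regular paired system by convex programming. Section~\ref{sElim} gives a finite method for symmetric systems with a positive diagonal midpoint. Section~\ref{sHard} contains the hardness results.

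Several ingredients are borrowed. Multiplying the $j$th equation by $x_j$ and combining the equations goes back to the descriptions of the symmetric solution set \cite{AleKre1997,Hla2008}. Convexification by the variables $x_j^2$ and $x_jx_l$ is known from quadratic programming \cite{KimKoj2003} and power flow \cite{Jab2006}, and a related relaxation gives an exact robustness test for positive systems \cite{ColSmi2016}. The pivoting in Section~\ref{sElim} is a parametric variant of Chandrasekaran's method for complementarity problems with Z-matrices \cite{Cha1970}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{New description of the hull}\label{sDescr}

For a vector of weights $w\in\R^n$ of arbitrary signs, put $W:=\diag(w)$ and
\begin{align*}
C(w):=W-\frac12\sum_{k=1}^K\big|WA^{(k)}+(A^{(k)})^TW\big| .
\end{align*}
This symmetric Z-matrix takes over the role of the comparison matrix. The dependent entries are added before the absolute value is taken, so they can cancel.

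\begin{theorem}\label{thmDescr}
Let the system \eqref{eqSys} be paired.
\begin{enumerate}
\item[(i)] It is regular if and only if $C(w)$ is positive definite for some $w\in\R^n$.
\item[(ii)] Let it be regular, let $i\in\{1,\dots,n\}$ and $t\neq0$. Then $t\in\iS_i$ if and only if
\begin{align}\label{eqDescr}
C(w)_{ii}\,t^2-v^T\big(C(w)_{JJ}\big)^{-1}v\leq w_ib_i^c\,t+|w_it|\,b_i^\Delta
\end{align}
for every $w\in\R^n$ such that $C(w)_{JJ}$ is positive definite, where
$v:=\frac12(w\circ m)_J-|t|\,C(w)_{Ji}$.
\end{enumerate}
\end{theorem}

Leaving out $t=0$ loses nothing, since a nonempty closed interval is determined by its nonzero points.

The proof uses three lemmas on paired systems. The first one says that only the magnitudes of $\ib_j$, $j\neq i$, matter for $\iS_i$. Define $\hat{\ib}$ by $\hat{\ib}_i:=\ib_i$ and $\hat{\ib}_j:=[-m_j,m_j]$, $j\in J$.

\begin{lemma}\label{lmmSign}
If the system is regular, then $\iS_i$ does not change when $\ib$ is replaced by $\hat{\ib}$.
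\end{lemma}

\begin{proof}
The new interval contains the old one, so it is enough to show that its endpoints belong to the old one. Since $x_i$ is linear in $b$, each endpoint is attained by a solution of $A(p)x=b$ with $b_i\in\ib_i$ and $|b_J|=m_J$. One of the numbers $\pm m_j$ lies in $\ib_j$. Hence $Db\in\ib$ for a diagonal matrix $D$ with diagonal entries $\pm1$ and $D_{ii}=1$. As the system is paired, $DA^{(k)}D=\pm A^{(k)}$ for each $k$, so $DA(p)D=A(p')$ for some $p'\in[-1,1]^K$. Then $A(p')Dx=Db$ and $(Dx)_i=x_i$.
\end{proof}

Next, we multiply the $j$th equation by $x_j$, that is, we consider
\begin{align*}
F(x,p,b):=x\circ(A(p)x-b).
\end{align*}
Put $a^k:=A^{(k)}e$ and
\begin{align*}
\mathcal{Q}&:=\{(s,q,g)\in\R^n\times\R^K\times\R^n\mmid
 q_k^2\leq s_{j_k}s_{l_k}\ \forall k,\ \ g_j^2\leq s_j\ \forall j\},\\
\ell_t(s,q,g)&:=s+\sum_{k=1}^Kq_ka^k-t\,b^c_ie_i-\hat{b}^\Delta\circ g .
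\end{align*}
The map $\ell_t$ is affine. We have $s\geq0$ on $\mathcal{Q}$, and $\mathcal{Q}$ is convex, being defined by second-order cone constraints.

\begin{lemma}\label{lmmConv}
Let $x\in\R^n$, $s:=x\circ x$ and $t:=x_i$. Then
\begin{align}\label{eqImage}
\{F(x,p,b)\mmid p\in[-1,1]^K,\ b\in\hat{\ib}\}
=\{\ell_t(s,q,g)\mmid (s,q,g)\in\mathcal{Q}\},
\end{align}
and for every $w\in\R^n$ we have
\begin{align}\label{eqMinForm}
\min_{p\in[-1,1]^K}x^TWA(p)x=|x|^TC(w)|x| .
\end{align}
\end{lemma}

\begin{proof}
Pairing gives $x\circ A^{(k)}x=x_{j_k}x_{l_k}a^k$. Write $b=b_i^ce_i+\hat{b}^\Delta\circ y$ with $y\in[-1,1]^n$. Then $F(x,p,b)=\ell_t(s,q,g)$ for $q_k:=p_kx_{j_k}x_{l_k}$ and $g:=x\circ y$. As $p$ and $y$ vary, $(q,g)$ runs through exactly the vectors with $(s,q,g)\in\mathcal{Q}$. This proves \eqref{eqImage}. Both sides of \eqref{eqMinForm} are equal to
$w^Ts-\sum_k|w^Ta^k|\,|x_{j_k}x_{l_k}|$.
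\end{proof}

Multiplication by $x_j$ erases the $j$th equation if $x_j=0$. The third lemma shows that such equations can be restored without disturbing the others.

\begin{lemma}\label{lmmRound}
Let $\theta\geq0$, $p\in[-1,1]^K$ and $\|F(x,p,b)\|_\infty\leq\theta^2$. Put $S:=\{j\mmid|x_j|\leq\theta\}$. Let $x',b'$ arise from $x,b$ by zeroing the entries in $S$, and let $p'$ arise from $p$ by zeroing each $p_k$ with $j_k\in S$ or $l_k\in S$. Then
$\|A(p')x'-b'\|_\infty\leq L\theta$.
\end{lemma}

\begin{proof}
For $j\in S$, the $j$th row of $A(p')$ is $e_j^T$, and the $j$th residual is zero. Let $j\notin S$. Pairing gives $A(p')_{jl}=A(p)_{jl}$ for all $l\notin S$, whence
\begin{align*}
(A(p')x'-b')_j=(A(p)x-b)_j-\sum_{l\in S}A(p)_{jl}x_l .
\end{align*}
In absolute value, the first term is at most $\theta^2/|x_j|\leq\theta$, and the sum is at most $\|\Delta\|_\infty\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmDescr}]
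(i) If $C(w)$ is positive definite, then \eqref{eqMinForm} shows that $A(p)x\neq0$ for all $x\neq0$ and all $p$. Conversely, let the system be regular. By \eqref{eqImage} with $\ib=0$,
\begin{align*}
\{x\circ A(p)x\mmid\|x\|_2=1,\ p\in[-1,1]^K\}
=\Big\{s+\sum_kq_ka^k\mmid(s,q,g)\in\mathcal{Q},\ e^Ts=1\Big\}.
\end{align*}
This set is compact and convex. By Lemma~\ref{lmmRound} with $\theta=0$ and $b=0$, it does not contain the origin. So some linear form $y\mapsto w^Ty$ is positive on it. By \eqref{eqMinForm}, $\xi^TC(w)\xi>0$ for all nonzero $\xi\geq0$, and $C(w)$ is positive definite.

(ii) Fix $w^0$ such that $C(w^0)$ is positive definite, and put
\begin{align*}
\mathcal{T}:=\{F(x,p,b)\mmid x_i=t,\ p\in[-1,1]^K,\ b\in\hat{\ib}\}.
\end{align*}
By \eqref{eqImage}, $\mathcal{T}$ is the image of $\{(s,q,g)\in\mathcal{Q}\mmid s_i=t^2\}$ under $\ell_t$, so it is convex. By \eqref{eqMinForm}, $(w^0)^TF(x,p,b)\to\infty$ as $\|x\|\to\infty$, uniformly in $p$ and $b$, so $\mathcal{T}$ is closed.

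We claim that $t\in\iS_i$ if and only if $0\in\mathcal{T}$. The ``only if'' part is clear. If $0\in\mathcal{T}$, then Lemma~\ref{lmmRound} with $\theta=0$ yields $A(p')x=b'$ with $x_i=t$. Here $b'\in\hat{\ib}$, because $t\neq0$ and $0\in\hat{\ib}_j$ for $j\in J$. Thus $t\in\iS_i$ by Lemma~\ref{lmmSign}.

Let $\varphi(w):=\inf\{w^Ty\mmid y\in\mathcal{T}\}$. By \eqref{eqMinForm},
\begin{align}\label{eqPhi}
\varphi(w)=\inf_{\xi\geq0,\ \xi_i=|t|}
\Big(\xi^TC(w)\xi-\sum_{j\in J}|w_j|m_j\xi_j\Big)-w_ib_i^c\,t-|w_it|\,b_i^\Delta .
\end{align}
Suppose that $G:=C(w)_{JJ}$ is positive definite. Then $w_J>0$, $v\geq0$ and $G^{-1}\geq0$. The bracket in \eqref{eqPhi} equals $C(w)_{ii}t^2+\xi_J^TG\xi_J-2v^T\xi_J$, and it is minimal at $\xi_J=G^{-1}v\geq0$. Hence $\varphi(w)$ is finite, and \eqref{eqDescr} is the inequality $\varphi(w)\leq0$. It holds whenever $0\in\mathcal{T}$.

Now let $0\notin\mathcal{T}$. By separation, $\varphi(w)>0$ for some $w$. Then $\xi_J^TC(w)_{JJ}\xi_J\geq0$ for all $\xi_J\geq0$, since otherwise the infimum in \eqref{eqPhi} would be $-\infty$. Both $\varphi(w)$ and, for fixed $\xi\geq0$, the value $\xi^TC(w)\xi$ are infima of linear functions of $w$. So they are superadditive and positively homogeneous. Consequently, for $w':=w+\lambda w^0$ with a small $\lambda>0$, the matrix $C(w')_{JJ}$ is positive definite and $\varphi(w')\geq\varphi(w)+\lambda\varphi(w^0)>0$. Thus \eqref{eqDescr} fails for $w'$.
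\end{proof}

The theorem is suitable for verified computation. If $t\neq0$ violates \eqref{eqDescr} for a single admissible $w$, then $t$ and the whole half-line beyond it, as seen from $b_i^c$, lie outside $\iS_i$. The weights may be found by any numerical method, and the verification takes one linear system with an M-matrix. By part (ii), every nonzero strict bound on $\iS_i$ has such a certificate.

\subsection{Comparison to the Hansen--Bliek--Rohn method}

Any system with affine dependence on interval parameters and a nonsingular midpoint can be relaxed to \eqref{eqSys}, by preconditioning it and enclosing its right-hand side in a box. The result is usually not paired. The basic parametric Hansen--Bliek--Rohn enclosure \cite{Hla2012} then applies Theorem~\ref{thmHBR} to $[I_n-\Delta,I_n+\Delta]$, which requires $\rho(\Delta)<1$ for the spectral radius.

Instead, we may split each $A^{(k)}$ into its parts on the pairs $\{(j,l),(l,j)\}$, and give each part its own parameter. We obtain a paired system with the same $\Delta$. Its matrices include the original ones and lie in $[I_n-\Delta,I_n+\Delta]$. Its hull is therefore a valid enclosure, and it is at least as tight. The gain can be arbitrarily large.

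\begin{example}
Let $\delta>0$ and consider the symmetric system
\begin{align*}
\begin{pmatrix}1&\delta p\\ \delta p&-1\end{pmatrix}x=\begin{pmatrix}1\\0\end{pmatrix},
\qquad p\in[-1,1].
\end{align*}
We multiply the second row by $-1$ and take $i=1$. For $w=(1,1)^T$, inequality \eqref{eqDescr} reads $t^2\leq t$. For $w=(-1,1)^T$, it reads $(1+\delta^2)t^2\geq t$. Together they give $[1/(1+\delta^2),1]$, which is the exact range of $x_1=1/(1+\delta^2p^2)$. Theorem~\ref{thmHBR} gives $[1/(1+\delta^2),1/(1-\delta^2)]$ for $\delta<1$, and it does not apply for $\delta\geq1$.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conic method}\label{sConic}

Let the system be paired and regular, with rational data, and put
\begin{align*}
\kappa:=\max\{\|A(p)^{-1}\|_\infty\mmid p\in[-1,1]^K\}\geq1 .
\end{align*}
The proof above suggests testing $t\in\iS_i$ by a convex program, and bisecting on $t$. The accuracy needed in the test depends on $\kappa$, which is not known in advance, so we bound $\kappa$ first. We use the second-order cone programs
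\begin{align}
\sigma_i&:=\min\Big\{\big\|s+\textstyle\sum_kq_ka^k\big\|_\infty\mmid
 (s,q,g)\in\mathcal{Q},\ s_i=1,\ s_J\leq e\Big\},\label{eqSigma}\\
\omega_i(t)&:=\min\big\{\|\ell_t(s,q,g)\|_\infty\mmid
 (s,q,g)\in\mathcal{Q},\ s_i=t^2,\ s_J\leq R^2e\big\},\label{eqOmega}
\end{align}
where $R$ is set below. The required accuracy $\varepsilon\in(0,1)$ is taken to be a power of two.

\begin{alg}\label{algConic}\mbox{}
\begin{enumerate}
\item\label{stKappa}
For $h=1,2,\dots$, compute $\sigma:=\min_i\sigma_i$ with error at most $2^{-h}$, until the computed value is at least $2^{1-h}$. Put
\begin{align*}
\ol{\kappa}:=2^h,\quad R:=2+\ol{\kappa}\|m\|_\infty,\quad
\delta:=\varepsilon/2,\quad\theta:=\delta/(4L\ol{\kappa}).
\end{align*}
\item\label{stBis}
For each $i$, run a bisection on the grid $\delta(\mathbb{Z}+\frac12)$. Start with the largest grid point $t^-\leq b_i^c$ and the smallest grid point $t^+>R$. While they are not adjacent, take a middle grid point $t$ and compute $\omega_i(t)$ with error at most $\theta^2/2$. If the computed value is at most $\theta^2/2$, put $t^-:=t$; otherwise put $t^+:=t$. At the end, put $\ol{x}_i:=t^+$.
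\item
Obtain $-\ul{x}$ by applying step~\ref{stBis} to the right-hand side $-\ib$.
\end{enumerate}
\end{alg}

\subsection{Properties}

\begin{theorem}\label{thmConic}
For a regular paired system with rational data, Algorithm~\ref{algConic} returns $\ix$ such that
\begin{align*}
\iS_i\subseteq\ix_i\subseteq\iS_i+[-\varepsilon,\varepsilon],\quad i=1,\dots,n.
\end{align*}
It runs in time polynomial in the input size, $\log(1/\varepsilon)$ and $\log\kappa$.
\end{theorem}

\begin{proof}
First, we analyze step~\ref{stKappa}. By \eqref{eqImage}, $\sigma$ is the minimum of $\|x\circ A(p)x\|_\infty$ over all $p$ and all $x$ with $\|x\|_\infty=1$. The minimum of $\|A(p)x\|_\infty$ over the same set is $1/\kappa$. Hence $\sigma\leq1/\kappa$. If $\sigma<1$, then Lemma~\ref{lmmRound} with $b=0$ and the threshold $\sqrt{\sigma}$ preserves $\|x\|_\infty=1$, and gives $1/\kappa\leq L\sqrt{\sigma}$. For $\sigma=1$ this inequality is trivial. Thus
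\begin{align*}
(L\kappa)^{-2}\leq\sigma\leq1/\kappa .
\end{align*}
When the loop stops, we have $\sigma\geq2^{-h}$. It stops at the latest when $\sigma\geq3\cdot2^{-h}$. Therefore $\kappa\leq\ol{\kappa}\leq6(L\kappa)^2$. In particular, $\|x\|_\infty<R$ for all $x\in\Sigma$.

Second, we show that the bisection maintains
\begin{align}\label{eqInv}
t^-\leq\ol{\Sigma}_i+\delta/4,\qquad t^+>\ol{\Sigma}_i .
\end{align}
This holds at the start. Every tested point satisfies $t>b_i^c$ and $|t|\geq\delta/2>\theta$. There are two cases.

1) The computed value exceeds $\theta^2/2$. Then $\omega_i(t)>0$, so $t\notin\iS_i$ by \eqref{eqImage}. Since $t>b_i^c\in\iS_i$, we get $t>\ol{\Sigma}_i$.

2) The computed value is at most $\theta^2/2$. Then $\omega_i(t)\leq\theta^2$. By \eqref{eqImage} and Lemma~\ref{lmmRound}, there are $x'$, $p'$ and $b'\in\hat{\ib}$ such that $x'_i=t$ and $\|A(p')x'-b'\|_\infty\leq L\theta$. Hence $t$ differs from $(A(p')^{-1}b')_i$ by at most $\kappa L\theta\leq\delta/4$. The latter number lies in $\iS_i$ by Lemma~\ref{lmmSign}.

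At the end, $t^+=t^-+\delta$, and \eqref{eqInv} gives $\ol{\Sigma}_i<\ol{x}_i\leq\ol{\Sigma}_i+\varepsilon$. The lower endpoints follow by the change of sign.

It remains to bound the time. The number of programs solved, the bit sizes of their data and the logarithms of the accuracies are polynomial in the stated quantities. After substituting for $s_i$, each program minimizes a piecewise linear convex function over an explicitly bounded convex set with an exact rational membership test. In \eqref{eqSigma}, this set contains the ball of radius $1/4$ around $s_J=e/2$, $q=0$, $g=0$. In \eqref{eqOmega}, it contains the ball of radius $\min(1,t^2)/2$ around $s_J=R^2e/2$, $q=0$, $g=0$. The ellipsoid method approximates such a minimum in time polynomial in the data size and the logarithm of the accuracy \cite[Theorem~4.3.13]{GLS1988}.
\end{proof}

In the cases of main interest, $\kappa$ can be dropped from the time bound.

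\begin{corollary}\label{corPoly}
The time in Theorem~\ref{thmConic} is polynomial in the input size and $\log(1/\varepsilon)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\rho(\Delta)<1$;
\item[(ii)] the system arises by row scaling from $(D+\sum_kp_kB^{(k)})x=b$, where $D$ is a nonsingular diagonal matrix, and each $B^{(k)}$ is symmetric or skew-symmetric and vanishes outside $(j_k,l_k)$ and $(l_k,j_k)$.
\end{enumerate}
In case (i) regularity is automatic, and in case (ii) it is decidable in polynomial time.
\end{corollary}

\begin{proof}
In case (i), the Neumann series gives $|A(p)^{-1}|\leq(I_n-\Delta)^{-1}$, a matrix of polynomial size.

In case (ii), we have $A^{(k)}=D^{-1}B^{(k)}$. Take $W:=|D|$. Each $WA^{(k)}=\sgn(D)B^{(k)}$ is again symmetric or skew-symmetric. The skew-symmetric ones contribute nothing to $C(w)$, and a symmetric one contributes $-|WA^{(k)}|=\pm WA^{(k)}$. Hence $C(w)=WA(p^*)$ for some $p^*\in\{0,\pm1\}^K$. If the system is regular, then the symmetric matrices $WA(\lambda p^*)$, $0\leq\lambda\leq1$, are nonsingular, and the first of them is positive definite. So $C(w)$ is positive definite. The converse holds by Theorem~\ref{thmDescr}(i), and thus regularity is decided by testing this one matrix. Finally, \eqref{eqMinForm} gives
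\begin{align*}
\|A(p)^{-1}\|_2\leq\frac{\|W\|_2}{\lambda_{\min}(C(w))}
\leq\frac{\|W\|_2\,(\operatorname{tr}C(w))^{n-1}}{\det C(w)},
\end{align*}
so $\log\kappa$ is polynomially bounded.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Elimination method}\label{sElim}

For positive definite symmetric systems no convex programming is needed. Let $A^c$ be diagonal with positive diagonal, let $A^\Delta$ be symmetric, and let $\iS$ be the hull of
\begin{align*}
\{x\in\R^n\mmid Ax=b,\ A=A^T\in\iA,\ b\in\ib\}.
\end{align*}
We assume regularity. By the proof of Corollary~\ref{corPoly}, this means that $A^c-A^\Delta$ is positive definite; it is then equal to $\comp{A}$, and all symmetric $A\in\iA$ are positive definite.

As stressed in \cite{Hla2014}, the classical enclosures share with the hull the endpoint of larger absolute value. We will see that this remains true for the symmetric hull. The other endpoint may be irrational, so no rational formula like \eqref{eqHBR} can give it.

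Fix $i$ and suppose that $b_i^c\geq0$; otherwise we pass to $-\ib$. Put $G:=\comp{A}_{JJ}$, $r:=A^\Delta_{Ji}$ and
\begin{align*}
\alpha:=r^TG^{-1}r,\qquad \nu:=r^TG^{-1}m_J,\qquad \mu:=m_J^TG^{-1}m_J .
\end{align*}
By block elimination, $\alpha$ and $\nu$ are the numbers $\alpha_i$ and $\nu_i$ of Theorem~\ref{thmHBR}. We run Gaussian elimination, with pivots taken from the diagonal of the first block, on the matrix $Z$ below. The current Schur complement is denoted by $\tilde{Z}$:
\begin{align*}
Z:=\begin{pmatrix}G&r&m_J\\ r^T&\ol{a}_{ii}&\ul{b}_i\\ m_J^T&\ul{b}_i&\mu\end{pmatrix},
\qquad
\tilde{Z}=\begin{pmatrix}\tilde{G}&\tilde{r}&\tilde{m}\\
 \tilde{r}^T&\tilde{a}&\tilde{\beta}\\ \tilde{m}^T&\tilde{\beta}&\tilde{\mu}\end{pmatrix}.
\end{align*}

\begin{alg}\label{algElim}\mbox{}
\begin{enumerate}
\item\label{stEasy}
Put $\ol{x}_i:=(\ol{b}_i+\nu)/(\ul{a}_{ii}-\alpha)$. If $\ul{b}_i\leq\nu$, put $\ul{x}_i:=(\ul{b}_i-\nu)/(\ul{a}_{ii}-\alpha)$ and stop. Otherwise put $\tilde{Z}:=Z$.
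\item\label{stRatio}
Let $\tau$ be the largest ratio $\tilde{m}_j/(2\tilde{r}_j)\in(0,\infty]$ over the remaining indices $j\in J$ with $\tilde{m}_j>0$. If there is no such index, put $\tau:=0$.
\item
If $\tau=\infty$, or if $0<\tau<\infty$ and $4\tilde{a}\tau^2-4\tilde{\beta}\tau+\tilde{\mu}>0$, then eliminate an index $j$ attaining $\tau$ and go to step~\ref{stRatio}.
\item\label{stRoot}
Put
\begin{align*}
\ul{x}_i:=\frac{\tilde{\beta}+\sqrt{\tilde{\beta}^2-\tilde{a}\tilde{\mu}}}{2\tilde{a}} .
\end{align*}
\end{enumerate}
\end{alg}

\subsection{Properties}

\begin{theorem}\label{thmElim}
For a regular symmetric system whose midpoint is diagonal with positive diagonal, Algorithm~\ref{algElim} returns $\ix_i=\iS_i$. The whole hull takes $\mathcal{O}(n^4)$ arithmetic operations and comparisons, and at most $n$ square roots.
\end{theorem}

By Lemma~\ref{lmmSign}, we may let $b$ range over $\hat{\ib}$. For a symmetric $A\in\iA$, write $H:=A_{JJ}$, $v:=A_{Ji}$ and $y:=H^{-1}v$. The solution of $Ax=b$ satisfies
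\begin{align}\label{eqSchur}
x_i=\frac{b_i-y^Tb_J}{a_{ii}-y^THy},
\end{align}
where the denominator is positive. Define
\begin{align*}
\Phi(t):=\min_{z\geq0}\ (z^T,2t,-1)\,Z\,(z^T,2t,-1)^T .
\end{align*}
This quadratic program is strictly convex. Its minimizer is characterized by
\begin{align}\label{eqKKT}
z\geq0,\qquad Gz+2tr-m_J\geq0,\qquad z^T(Gz+2tr-m_J)=0 .
\end{align}

\begin{lemma}\label{lmmPhi}
For every $t>0$, the numbers $\Phi(t)$ and $t-\ul{\Sigma}_i$ have the same sign.
\end{lemma}

\begin{proof}
It is enough to show that $\Phi(t)$ is the maximum, over all realizations, of
\begin{align*}
E:=4t\,(a_{ii}-y^THy)(t-x_i)=4t^2a_{ii}-4tb_i+4t\,y^Tb_J-4t^2y^THy .
\end{align*}
Let $\eta:=|y|$. Then $y^THy\geq\eta^TG\eta$ and $G\eta\leq|Hy|\leq r$. For every $z\geq0$ we get
\begin{align*}
E&\leq4t^2\ol{a}_{ii}-4t\ul{b}_i+4t\,m_J^T\eta-4t^2\eta^TG\eta+4t\,z^T(r-G\eta)\\
&\leq4t^2\ol{a}_{ii}-4t\ul{b}_i+4t\,r^Tz+(m_J-Gz)^TG^{-1}(m_J-Gz)\\
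&=(z^T,2t,-1)\,Z\,(z^T,2t,-1)^T .
\end{align*}
The second line is the maximum of the first one over all real vectors $\eta$, attained at $2tG\eta=m_J-Gz$. Hence $E\leq\Phi(t)$.

Now let $z$ satisfy \eqref{eqKKT}, and put $v:=(m_J-Gz)/(2t)$. Then $v\leq r$ and $z^T(r-v)=0$. If $z_j>0$, then $v_j=r_j\geq0$. If $z_j=0$, then $(Gz)_j\leq0$, and again $v_j\geq0$. So $0\leq v\leq r$, and this $v$ together with $H=G$, $a_{ii}=\ol{a}_{ii}$, $b_i=\ul{b}_i$ and $b_J=m_J$ is a realization. It has $y=G^{-1}v\geq0$, so $\eta=y$, and both inequalities above are equalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmElim}]
The interval \eqref{eqHBR} contains $\iS_i$. Its upper endpoint is the number $\ol{x}_i$ from step~\ref{stEasy}, and it is attained in \eqref{eqSchur} for $H=G$, $v=-r$, $a_{ii}=\ul{a}_{ii}$, $b_i=\ol{b}_i$ and $b_J=m_J$. If $\ul{b}_i\leq\nu$, then its lower endpoint is the number $\ul{x}_i$ from step~\ref{stEasy}, and it is attained in the same way with $v=r$ and $b_i=\ul{b}_i$.

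Let $\ul{b}_i>\nu$. Then $t^*:=\ul{\Sigma}_i>0$ by \eqref{eqHBR}. Let $S$ be the set of the eliminated indices and $T:=J\setminus S$. Since $G_{SS}^{-1}\geq0$ and $G_{TS}\leq0$, the matrix $\tilde{G}$ is a positive definite Z-matrix, and $\tilde{r},\tilde{m}\geq0$. Moreover, $\tilde{a}>0$, being a Schur complement in a principal submatrix of a symmetric $A\in\iA$. Define $z(t)$ by
\begin{align*}
z(t)_S:=G_{SS}^{-1}(m_S-2tr_S),\qquad z(t)_T:=0 .
\end{align*}
Let $\tau_0$ be the previous value of $\tau$, initially $\infty$. In what follows, $t$ is always finite and positive. We claim that after each execution of step~\ref{stRatio},
\begin{align}\label{eqClaim}
t^*<\tau_0,\qquad \tau\leq\tau_0,\qquad z(t)\geq0\ \text{ for all }t\leq\tau_0 .
\end{align}

We first draw a consequence. The vector $Gz(t)+2tr-m_J$ vanishes on $S$. On $T$ it equals $2t\tilde{r}-\tilde{m}$, which is nonnegative for $t\geq\tau$. Thus \eqref{eqClaim} implies that $z(t)$ satisfies \eqref{eqKKT} for $\tau\leq t\leq\tau_0$, and therefore
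\begin{align}\label{eqPiece}
\Phi(t)=4\tilde{a}t^2-4\tilde{\beta}t+\tilde{\mu}\qquad\text{for }\tau\leq t\leq\tau_0 .
\end{align}

The claim is trivial for $S=\emptyset$. Suppose that it holds and that an index $j$ is eliminated. We check its three parts for the next pass.

1) Either $\tau=\infty$, or $\Phi(\tau)>0$ by \eqref{eqPiece}. So $t^*<\tau$ by Lemma~\ref{lmmPhi}.

2) Let $\tau<\infty$. The elimination adds to each $2\tau\tilde{r}_l-\tilde{m}_l\geq0$ a multiple of $2\tau\tilde{r}_j-\tilde{m}_j=0$. So the next largest ratio is at most $\tau$. For $\tau=\infty$ there is nothing to check.

3) Let $t\leq\tau$. The new vector $z(t)$ has the $j$th entry $\zeta:=(\tilde{m}_j-2t\tilde{r}_j)/\tilde{G}_{jj}\geq0$. On $S$, it is the old vector plus $-G_{SS}^{-1}G_{Sj}\zeta\geq0$.

This proves \eqref{eqClaim}. When step~\ref{stRoot} is reached, we have $\tau=0$ or $\Phi(\tau)\leq0$, and hence $\tau\leq t^*<\tau_0$. By Lemma~\ref{lmmPhi}, the quadratic function in \eqref{eqPiece} vanishes at $t^*$ and is positive just to the right of it. As $\tilde{a}>0$, the number $t^*$ is its larger root, which is $\ul{x}_i$.

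For each $i$, the work consists of one factorization of $G$ and at most $n-1$ elimination steps, that is, $\mathcal{O}(n^3)$ operations.
\end{proof}

\subsection{Examples}

\begin{example}
Let $n=3$, $A^c=I_3$, $A^\Delta=\frac14(ee^T-I_3)$, $b=(4,3,0)^T$ and $i=1$. Then $\alpha=1/6$, $\nu=1$ and $\mu=48/5$, so $\ol{x}_1=6$. The first ratio is $\tau=6$, and the index $2$ is eliminated. We obtain
\begin{align*}
\tilde{r}=\tfrac{5}{16},\quad\tilde{m}=\tfrac34,\quad
\tilde{a}=\tfrac{15}{16},\quad\tilde{\beta}=\tfrac{13}{4},\quad\tilde{\mu}=\tfrac35 .
\end{align*}
The next ratio is $\tau=6/5$, where the quadratic function is negative. Hence
\begin{align*}
\iS_1=\big[(26+8\sqrt{10})/15,\ 6\big]\approx[3.420,6],
\end{align*}
whereas \eqref{eqHBR} gives $[18/7,6]\approx[2.571,6]$. The lower endpoint is irrational, so it is not attained at any vertex of the parameter box.
\end{example}

\begin{example}
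Let $n=2$, $A^c=I_2$, $A^\Delta=\delta(ee^T-I_2)$ with $0<\delta<1$, and $b=e_1$. Then $\iS_1=[1,1/(1-\delta^2)]$, and the interval \eqref{eqHBR} is wider by the factor $2/(1+\delta^2)$. So symmetry can nearly halve the width, even for very narrow input intervals.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Other dependencies and other midpoints}\label{sHard}

A \emph{pattern} $P$ is a finite nonempty set of matrix positions. We say that \eqref{eqSys} has the pattern $P$ if the nonzero positions of each $A^{(k)}$ either form a single position, or can be mapped into $P$ by a one-to-one relabelling of indices. The same relabelling is applied to rows and columns, and it may depend on $k$. As before, an entry may involve several parameters. The paired systems are those with the pattern $\{(1,2),(2,1)\}$.

\begin{theorem}\label{thmDich}
Fix a pattern $P$. Consider the problem of computing $\iS$ within a given accuracy $\varepsilon$ for rational systems \eqref{eqSys} with the pattern $P$ and with $\|\Delta\|_\infty\leq1/2$. If $P\subseteq\{(j,l),(l,j)\}$ for some $j,l$, then the problem is solvable in time polynomial in the input size and $\log(1/\varepsilon)$. For every other $P$, it is NP-hard.
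\end{theorem}

\begin{proof}
The first statement follows from Corollary~\ref{corPoly}(i). For the second one, take a simple graph with vertices $1,\dots,N$ and $M\geq1$ edges. Computing the size $\mc$ of its maximum cut is NP-hard \cite{GarJoh1976}.

We use unknowns $x_0$ and $x=(x_1,\dots,x_n)^T$. The unknown $x_0$ appears only in the equation
\begin{align*}
x_0+\frac1{2n}\sum_{j=1}^np'_jx_j=0,
\end{align*}
whose parameters $p'_j\in[-1,1]$ appear nowhere else. Thus $X:=2n\ol{\Sigma}_0$ is the maximum of $\|x\|_1$ over the solutions of the remaining equations. The pattern $P$ contains two distinct positions $(j,l)$ and $(j',l')$ that are not transposes of each other. We distinguish two cases.

1) At least one of the two positions is off-diagonal. Then some index occurs in the list $j,l,j',l'$ an odd number of times, and so at least two indices do. Put $n:=N+2$. For each edge $uv$, relabel two such indices as $u$ and $v$, and the other ones, if any, by distinct numbers from $\{N+1,N+2\}$. With these labels, put $B^{uv}:=e_je_l^T-e_{j'}e_{l'}^T$. If $y\in\{\pm1\}^n$ and $y_{N+1}=y_{N+2}=1$, then $y_jy_ly_{j'}y_{l'}=y_uy_v$, whence
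\begin{align}\label{eqCut}
|y^TB^{uv}y|=|y_u-y_v| .
\end{align}
Let $B(p):=\sum_{uv}p_{uv}B^{uv}$ and $\delta:=1/(32M^2)$. The remaining equations are
\begin{align*}
(I_n+\delta B(p))x=b,\qquad b_1,\dots,b_N\in[-1,1],\quad b_{N+1}=b_{N+2}=1 .
\end{align*}
Since $\|x\|_1$ is convex in $b$, we may restrict $b$ to the sign vectors $y$ above. The absolute values of the entries of $B(p)$ sum to at most $2M$. By the Neumann series,
\begin{align*}
\|x-(y-\delta B(p)y)\|_1\leq\sum_{h\geq2}(2M\delta)^h\leq8M^2\delta^2=\delta/4 .
\end{align*}
The vector $y-\delta B(p)y$ has the same signs as $y$, so its $1$-norm is $n-\delta y^TB(p)y$. By \eqref{eqCut}, the maximum of this expression over $p$ and $y$ is $n+2\delta\,\mc$. Therefore
\begin{align*}
\Big|\frac{X-n}{2\delta}-\mc\Big|\leq\frac18 .
\end{align*}

2) Both positions are diagonal. Put $n:=2N$, $\Lambda:=16M^2$ and
\begin{align*}
z(p):=\Lambda\sum_{v=1}^Np_v(e_v-e_{N+v})+\sum_{uv}p_{uv}(e_u-e_v).
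\end{align*}
We have $e^Tz(p)=0$ and $\|z(p)\|_1\leq Y:=2N\Lambda+2M$. Let $\delta:=1/(2Y^3)$. The remaining equations are $(I_n+\delta\diag(z(p)))x=e$. Expanding each $x_j=1/(1+\delta z_j(p))$ gives
\begin{align*}
\big|\,\|x\|_1-n-\delta^2\|z(p)\|_2^2\,\big|\leq2\delta^3Y^3=\delta^2 .
\end{align*}
The convex function $\|z(p)\|_2^2$ is maximal at a sign vector $p$. At sign vectors it equals
\begin{align*}
2N\Lambda^2+2\Lambda\sum_{uv}p_{uv}(p_u-p_v)+\Big\|\sum_{uv}p_{uv}(e_u-e_v)\Big\|_2^2 .
\end{align*}
The middle term has the maximum $4\Lambda\,\mc$, and the last term lies in $[0,4M^2]$. Therefore
\begin{align*}
\Big|\frac{(X-n)/\delta^2-2N\Lambda^2}{4\Lambda}-\mc\Big|
\leq\frac{4M^2+1}{4\Lambda}\leq\frac18 .
\end{align*}

In both cases the system has the pattern $P$, its size is polynomial, and $\|\Delta\|_\infty\leq1/2$. An approximation of $\ol{\Sigma}_0$ with inverse polynomial accuracy determines the integer $\mc$.
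\end{proof}

Finally, we turn to the other classical class. For an interval M-matrix with independent entries, the hull is the limit of the interval Gauss--Seidel method \cite{BarNud1974}, and it is computable in polynomial time; see \cite{Hla2017,Neu1990}. Under symmetry, this class becomes hard.

\begin{theorem}\label{thmM}
Computing the hull of the symmetric solution set within a given accuracy is NP-hard, even if $b$ is a real vector and every $A\in\iA$ is a strictly diagonally dominant M-matrix.
\end{theorem}

\begin{proof}
Let $\Gamma$ be the Laplacian matrix of a simple graph with $N$ vertices. It is positive semidefinite and $\|\Gamma\|_2\leq N$. Let $\delta:=1/(1000N^3)$. For $\beta\in[0,1/2]^N$, put
\begin{align*}
H:=\begin{pmatrix}I_N&-\diag(\beta)\\-\diag(\beta)&I_N\end{pmatrix},\qquad
V:=\begin{pmatrix}\Gamma&0\\0&0\end{pmatrix},\qquad
c:=\begin{pmatrix}e\\-e\end{pmatrix},
\end{align*}
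and $U:=H+\delta V$. Consider the system
\begin{align*}
\begin{pmatrix}1&-\delta e^T\\-\delta e&U\end{pmatrix}
\begin{pmatrix}x_0\\x\end{pmatrix}=\begin{pmatrix}0\\c\end{pmatrix}.
\end{align*}
Its matrices are exactly the symmetric members of an interval matrix. All members of that interval matrix are strictly diagonally dominant Z-matrices with positive diagonal. We have
\begin{align}\label{eqX0}
x_0=\frac{\delta\,e^TU^{-1}c}{1-\delta^2e^TU^{-1}e}.
\end{align}

The entries of $H^{-1}e$ at $v$ and $N+v$ are both $1/(1-\beta_v)$, and those of $H^{-1}c$ are $\pm1/(1+\beta_v)$. Hence $e^TH^{-1}c=0$, and
\begin{align*}
\psi(\beta):=-e^TH^{-1}VH^{-1}c
=\sum_{uv}\frac{(\beta_u-\beta_v)^2}{(1-\beta_u^2)(1-\beta_v^2)},
\end{align*}
where the sum runs over the edges. The substitution $\beta_v=\tanh\vartheta_v$ turns $\psi$ into the convex function $\sum_{uv}\sinh^2(\vartheta_u-\vartheta_v)$. So $\psi$ is maximal at some $\beta\in\{0,1/2\}^N$, and its maximum is $\mc/3$.

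Now we use the identity
\begin{align*}
U^{-1}=H^{-1}-\delta H^{-1}VH^{-1}+\delta^2H^{-1}VU^{-1}VH^{-1}
\end{align*}
and the bounds $\|H^{-1}\|_2\leq2$, $\|U^{-1}\|_2\leq2$. They give $|e^TU^{-1}c/\delta-\psi(\beta)|\leq16N^3\delta$, and in particular $|e^TU^{-1}c/\delta|\leq N^2$. The denominator in \eqref{eqX0} lies in $[1-4N\delta^2,1]$. Thus
\begin{align*}
|x_0/\delta^2-\psi(\beta)|\leq16N^3\delta+8N^3\delta^2<1/24 .
\end{align*}
Consequently $|3\ol{\Sigma}_0/\delta^2-\mc|<1/8$, and an approximation of $\ol{\Sigma}_0$ within $\delta^2/24$ determines $\mc$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

For regular systems with a diagonal midpoint and an independent right-hand side, dependencies between transposed entries can be handled without overestimation. The hull has an exact description by weighted comparison matrices. It is computable to any accuracy in polynomial time for symmetric and skew-symmetric perturbations, and by a finite elimination for positive definite symmetric systems. Unless $\mathrm{P}=\mathrm{NP}$, no other pattern of matrix dependencies admits a polynomial algorithm, and neither do symmetric interval M-matrices.

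For a general midpoint, preconditioning destroys the pairing, and our methods give an enclosure only. We have not tested its cost and tightness numerically. We also do not know whether $\log\kappa$ can be removed from Theorem~\ref{thmConic} for all paired systems, or whether the $n$ runs of Algorithm~\ref{algElim} can share enough work to reach the cubic cost of the Hansen--Bliek--Rohn method.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
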